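\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Controllable Problems on Positive Cones\\ That Are Solvable in Both Time Directions Reduce to\\ Riccati Equations and Generalized Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Pates and Rantzer gave a condition on a cone under which optimal control with linear cost has a linear value function. Linear quadratic control and shortest path problems satisfy this condition in both directions of time. We prove a converse. Suppose that the condition holds in both directions, that the stage cost is strictly positive, and that any state can be steered to any other in a fixed number of steps. Then, after finitely many steps, value iteration decouples into a Riccati recursion on a symmetric cone and a shortest path recursion, with concave nondecreasing arc functions, on a finite graph. The cone can be any finite-dimensional proper cone, and no smoothness or invertibility is assumed. The proof rests on a structure theorem for the optimal cost between two given states. Examples show that neither the time-reversed condition nor controllability can be dropped.
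\end{abstract}

\section*{Notation}

All cones are finite-dimensional, closed, convex and pointed. A cone in $\R^n$ is proper if it spans $\R^n$. The interior, the dual cone $\cC^*$ and the group $\Aut\cC$ of linear automorphisms are taken in the span of $\cC$. Inequalities refer to the order of the relevant cone, and a chain is a totally ordered set.

A symmetric cone $\cK$ is the cone of squares of a Euclidean Jordan algebra. We identify it with its dual through the trace inner product, and write $\one$ for the unit and $Q(a)$ for the quadratic representation. For semi-definite matrices, $Q(a)b=aba$. The following facts are standard \cite{FK}. Let $a,b\in\inte\cK$ and $g\in\Aut\cK$. Then $Q(a)$ is a self-adjoint element of $\Aut\cK$, and $(ga)^{-1}=g^{-\top}a^{-1}$. Inversion is convex and order reversing, with derivative $-Q(a)^{-1}$. Hua's identity reads
\begin{equation}\label{eq:hua}
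\left[a^{-1}-(a+b)^{-1}\right]^{-1}=Q(a)\left(a^{-1}+b^{-1}\right).
\end{equation}

\section{Introduction}

Consider the optimal control problem
\begin{align}
\text{Minimize}\quad&\sum_{t=0}^{k-1}\left[s^\top x(t)+r^\top u(t)\right]+\lambda_0^\top x(k)\label{eq:problem}\\
\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t),\quad (x(t),u(t))\in\cP,\quad x(0)=x_0,\notag
\end{align}
where $\cP\subseteq\R^{n+m}$ is a proper cone. Pates and Rantzer \cite{PR} identified a condition on $\cP$ which makes the optimal value a linear function $\lambda_k^\top x_0$. Dynamic programming is then a recursion in $\R^n$. Their framework contains the linear quadratic regulator \cite{Kalman}, shortest path problems \cite{Bellman}, and optimal control of positive systems \cite{Rantzer}. Later work treats semilinear models \cite{LB}, integral constraints \cite{VMR} and risk-sensitive costs \cite{AL}.

These results give sufficient conditions for an explicit solution. They leave open whether other cones produce anything essentially different from the classical recursions. The two classical cases share a further property: the cost of \emph{arriving} at a state is as explicit as the cost of continuing from it. Forward shortest path algorithms and the minimum energy derivation of the Kalman filter \cite{Mortensen} depend on this. In the language of \cite{PR}, the condition on the cone survives time reversal.

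We show that for exactly controllable problems with strictly positive stage cost, this property leaves no third possibility. After a finite transient, the recursion for $\lambda_k$ consists of a Riccati recursion and a generalized shortest path recursion, and the two do not interact. Neither needs to be visible in the data. Every proper cone occurs as the cone of states, and the optimal closed loop may be singular for every terminal cost. The main task is therefore to construct the symmetric cone and the finite graph on which the recursions take place.

The closest earlier result is due to Walsh \cite{W18,W20}: a cone whose interior has an order reversing bijection with order reversing inverse is symmetric. We use his theorem on certain faces of the state cone. Riccati maps on a given symmetric cone have been studied as compression semigroups \cite{Koufany,LL}. The graph part of our proof uses Debreu's least concave utility functions \cite{Debreu}.

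\section{Main Result}

Let $\cX=\{x:(x,u)\in\cP\text{ for some }u\}$ be the state cone. Throughout, $\cX$ is proper, $Ax+Bu\in\cX$ for all $(x,u)\in\cP$, and $(s,r)\in\inte\cP^*$. The assumptions are as follows.
\begin{itemize}
\item[(A1)] For every $(\eta,\mu)\in\inte\cP^*$, the function
$x\mapsto\min\{\eta^\top x+\mu^\top u:(x,u)\in\cP\}$ is linear on $\cX$.
\item[(A2)] For every $(\eta,\mu)\in\inte\cP^*$, the function
$y\mapsto\min\{\eta^\top x+\mu^\top u:(x,u)\in\cP,\ Ax+Bu=y\}$ is linear on $\cX$.
\item[(A3)] For some $N_0\ge1$, every state in $\cX$ can be steered to every state in $\cX$ in $N_0$ admissible steps.
\end{itemize}
The condition in \cite[Theorem~1]{PR} gives (A1), and (A2) is its time reversal. By (A1), for $\lambda_0\in\cX^*$ the value of \eqref{eq:problem} is $\lambda_k^\top x_0$, where $\lambda_{k+1}=f(\lambda_k)$ and
\[
f(\lambda)^\top x=\min_{u:\,(x,u)\in\cP}\left[s^\top x+r^\top u+\lambda^\top(Ax+Bu)\right].
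\]

\begin{thm}\label{thm:main}
Suppose that \textup{(A1)--(A3)} hold. Then there are an integer $N$, faces $\cR,\cF_1,\dots,\cF_p$ of $\cX$, a symmetric cone $\cK$ and a linear map $\pi$, with
\[
\cX=\cR+\cF_1+\dots+\cF_p,\qquad \pi\cR=\cK,\qquad \pi\cF_i=\{0\},
\]
such that the following hold for every $\lambda_0\in\cX^*$ and every $k\ge N$.
\begin{itemize}
\item[$(i)$] For $x\in\cR$ we have $\lambda_k^\top x=\bar\lambda^\top x+\Lambda_k^\top\pi x$, where $\Lambda_k\in\cK$ and
\begin{equation}\label{eq:riccati}
\Lambda_{k+1}=\sigma+g\left(\Lambda_k^{-1}+\gamma\right)^{-1}.
\end{equation}
\item[$(ii)$] For $x\in\cF_i$ we have $\lambda_k^\top x=\theta_i(z_{k,i})^\top x$, where $z_{k,i}\in\R$ and
\begin{equation}\label{eq:path}
z_{k+N,i}=\min_{j:\,(i,j)\in\mathcal E}w_{ij}(z_{k,j}).
\end{equation}
\end{itemize}
Here $\bar\lambda=f^N(0)$, $\sigma,\gamma\in\cK$ and $g\in\Aut\cK$. The set $\mathcal E$ consists of the arcs of a directed graph on $\{1,\dots,p\}$. Each $\theta_j$ is an injective, increasing, concave curve in $\cF_j^*$ defined on an interval, and each $w_{ij}$ is a nonnegative, nondecreasing, concave function on that interval. None of these data depend on $\lambda_0$ or $k$.
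\end{thm}

The cases $\cK=\{0\}$ and $p=0$ are allowed. For singular $\Lambda$, the expression $(\Lambda^{-1}+\gamma)^{-1}$ means its continuous extension $Q(\Lambda^{1/2})(\one+Q(\Lambda^{1/2})\gamma)^{-1}$. In \eqref{eq:path}, the choice $w_{ij}(t)=c_{ij}+t$ gives the Bellman--Ford recursion. A slope other than one is a gain on the arc, and a general concave $w_{ij}$ describes a choice among parallel arcs.

The quantities $\Lambda_k$ and $z_{k,i}$ are determined by $\lambda_k$. Hence the solution $\lambda_*=f(\lambda_*)$ of the infinite horizon problem in \cite{PR} is assembled from a solution of an algebraic Riccati equation and a solution of a generalized shortest path equation.

We will deduce Theorem~\ref{thm:main} from a statement with no dynamics in it. This needs three notions.

\begin{defn}
A linear map $T$ from a cone $\cC$ into a cone $\cC'$ \emph{splits} if, whenever $Tx=y_1+y_2$ with $x\in\cC$ and $y_i\in\cC'$, we can write $x=x_1+x_2$ with $x_i\in\cC$ and $Tx_i=y_i$. A cone is \emph{prime} if every non-empty finite family of faces that covers its extreme rays has the whole cone as a member.
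\end{defn}

Splitting maps are known in order theory as interval preserving maps. They are closed under composition. They map faces onto faces, and extreme rays onto extreme rays or zero. Taking preimages of faces shows that they map prime faces onto prime faces. By induction on the dimension, the extreme rays of any cone are covered by finitely many prime faces. If finitely many faces cover the extreme rays, then every prime face lies in one of them.

For a linear map $\pi$ of a cone $\cC$ onto a cone $\cK$, let $\cS_\pi=\cC\cap\ker\pi$. Let $\cR_\pi$ be the smallest face containing all extreme rays outside $\cS_\pi$, so that $\cC=\cR_\pi+\cS_\pi$. A \emph{section} of $\pi$ is a linear map $L$ of $\cK$ onto a face of $\cC$ with $\pi L=I$. Sections split.

\begin{lem}\label{lem:split}
Let $\pi$ be a linear map of a cone $\cC$ onto a cone $\cK$. Then $\pi$ splits if and only if there is a map $h_\pi$ with
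\[
h_\pi(\beta)^\top k=\min\{\beta^\top y:y\in\cC,\ \pi y=k\}\qquad\text{for all }\beta\in\inte\cC^*,\ k\in\cK.
\]
In that case, wherever $h_\pi$ is differentiable, the unique minimizer is $L_\beta k$, where $L_\beta=Dh_\pi(\beta)^\top$ is a section. The cone $\cC$ is the closed convex hull of $\cS_\pi$ and the faces $L_\beta\cK$. Any face containing all the $L_\beta\cK$ contains $\cR_\pi$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

The map $h_\pi$ is concave, increasing and homogeneous, with values in $\inte\cK^*$. It satisfies $\beta\ge\pi^\top h_\pi(\beta)$ and $h_\pi(\beta+\pi^\top a)=h_\pi(\beta)+a$. The minimum that defines it is attained in $\cR_\pi$.

\begin{defn}
A \emph{pairing} of cones $\cX$ and $\cY$ is an upper semicontinuous, concave, positively homogeneous function $\rho:\cX\times\cY\to[0,\infty)$ with $\rho(x,0)=\rho(0,y)=0$ and the following property. For every $(x,y)$ and every decomposition $x=x_1+x_2$ in $\cX$, there is a decomposition $y=y_1+y_2$ in $\cY$ with
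\begin{equation}\label{eq:splitrho}
\rho(x,y)=\rho(x_1,y_1)+\rho(x_2,y_2),
\end{equation}
and the same holds with the roles of $x$ and $y$ exchanged.
\end{defn}

The restriction of a pairing to a product of faces is a pairing. For $\beta\in\inte\cY^*$ and $\alpha\in\inte\cX^*$, define the \emph{transforms}
\begin{equation}\label{eq:transforms}
F(\beta)^\top x=\max_{y\in\cY}\left[\rho(x,y)-\beta^\top y\right],\qquad
G(\alpha)^\top y=\max_{x\in\cX}\left[\rho(x,y)-\alpha^\top x\right].
\end{equation}
Since $\rho$ is upper semicontinuous and vanishes on the axes, the maxima are attained, and they tend to zero as $\beta$ or $\alpha$ is scaled to infinity. Apply Lemma~\ref{lem:split} to the two projections of the cone $\{(x,y,t):t\le\rho(x,y)\}$. This shows that the decomposition property is \emph{equivalent} to the linearity of the right hand sides of \eqref{eq:transforms} in $x$ and $y$. The transforms are convex and decreasing, with values in $\cX^*$ and $\cY^*$. By Fenchel duality, either of them determines $\rho$.

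The basic example, on a symmetric cone $\cK$, is
\[
\rho_\cK(k,k')=\inf_{a\in\inte\cK}\left[(a^{-1})^\top k+a^\top k'\right],
\]
for which both transforms are the inversion. For matrices it is twice the fidelity $\tr(k^{1/2}k'k^{1/2})^{1/2}$, by Alberti's formula \cite{Alberti}. If $\pi$ and $\pi'$ are splitting maps onto $\cK$, then $\rho_\cK(\pi x,\pi'y)$ is a pairing with $F(\beta)=\pi^\top h_{\pi'}(\beta)^{-1}$. The next theorem says that every pairing has this form, apart from finitely many scalar degrees of freedom.

\begin{thm}\label{thm:pairing}
Let $\rho$ be a pairing of $\cX$ and $\cY$. There are a (possibly empty) product $\cK$ of prime symmetric cones of dimension greater than one, and splitting surjections $\pi:\cX\to\cK$ and $\pi':\cY\to\cK$, such that
\[
F(\beta)=\pi^\top h_{\pi'}(\beta)^{-1}+\psi(\beta),\qquad
G(\alpha)=\pi'^\top h_{\pi}(\alpha)^{-1}+\psi'(\alpha),
\]
where:
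\begin{itemize}
\item[$(a)$] $\psi(\beta)$ belongs to $\cX^*$ and vanishes on $\cR_\pi$;
\item[$(b)$] $\psi(\beta)$ depends only on the restriction of $\beta$ to $\cS_{\pi'}$;
\item[$(c)$] the restrictions of the values of $\psi$ to any prime face of $\cX$ form a chain.
\end{itemize}
The same holds for $\psi'$ with the two sides exchanged.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $M\ge N_0$, let $V_M(x,y)$ be the least total stage cost of going from $x$ to $y$ in $M$ steps. It is finite on $\cX\times\cX$ by (A3). It is sublinear, and it is attained and lower semicontinuous because $(s,r)\in\inte\cP^*$.

By Lemma~\ref{lem:split}, the maps $(x,u)\mapsto x$ and $(x,u)\mapsto Ax+Bu$ of $\cP$ onto $\cX$ split. So a decomposition of either endpoint of a trajectory extends, one step at a time, to a decomposition of the whole trajectory. The parts of an optimal trajectory are optimal. In particular $V_M(x,0)=a_M^\top x$ and $V_M(0,y)=b_M^\top y$ with $a_M,b_M\in\inte\cX^*$, and
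\[
\rho_M(x,y)=a_M^\top x+b_M^\top y-V_M(x,y)
\]
is a pairing. Theorem~\ref{thm:pairing} gives
\begin{equation}\label{eq:fM}
f^M(\lambda)=a_M-\pi_M^\top h_{\pi'_M}(\lambda+b_M)^{-1}-\psi_M(\lambda+b_M).
\end{equation}
The right hand side represents $x\mapsto\min_y[V_M(x,y)+\lambda^\top y]$ whenever $\lambda+b_M\in\inte\cX^*$, and hence on a neighbourhood of $\cX^*$.

\emph{Step 1: The maps $\pi_M$ and $\pi'_M$ stabilize.}
Put $\Omega_M=f^M(\cX^*)$, so that $\Omega_{M+1}\subseteq\Omega_M$. Let $E_M$ be the range of $\pi_M^\top$, and abbreviate $\cR_M=\cR_{\pi_M}$ and $\cS_M=\cS_{\pi_M}$. By $(b)$, with $H=h_{\pi'_M}(b_M)$,
\begin{equation}\label{eq:vary}
f^M(\pi_M'^\top a)-f^M(0)=\pi_M^\top\left[H^{-1}-(H+a)^{-1}\right],\qquad a\in\cK_M.
\end{equation}
These vectors span $E_M$. Thus $E_{M+1}$ lies in the span of $\Omega_M-\Omega_M$. By $(a)$, each $e\in E_{M+1}$ therefore agrees on $\cR_M$ with some $e'\in E_M$.

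Take the component of $\pi_{M+1}$ in one prime factor of $\cK_{M+1}$, and let $\cF$ be the image of a section of this component. It is a prime face of dimension greater than one. By \eqref{eq:vary}, the restriction of $\Omega_{M+1}$ to $\cF$ has interior points, so the restriction of $\Omega_M$ is not a chain. By $(c)$, $\cF\not\subseteq\cS_M$. Since $\cF$ is prime, $\cF\subseteq\cR_M$. Lemma~\ref{lem:split} now gives $\cR_{M+1}\subseteq\cR_M$.

An extreme ray outside $\cR_M$ therefore lies in both $\cS_M$ and $\cS_{M+1}$, so both $e$ and $e'$ vanish on it. Hence $e=e'$ and $E_{M+1}\subseteq E_M$. The same argument applies to $\pi'_M$ in reversed time.

Fix $N\ge N_0$ so that the ranges of $\pi_M^\top$ and $\pi_M'^\top$ are constant for $M\ge N$. Write $\cK,\pi,\pi',\cR,\cS$ for the objects at $M=N$, and put $h=h_{\pi'}$. For $M\ge N$, the maps $\pi_M$ and $\pi'_M$ differ from $\pi$ and $\pi'$ by cone isomorphisms. So \eqref{eq:fM} becomes
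\begin{equation}\label{eq:fM2}
f^M(\lambda)=a_M-\pi^\top g_M\,h(\lambda+b_M)^{-1}-\psi_M(\lambda+b_M),
\end{equation}
with $g_M\in\Aut\cK$ and $g_N=I$. The last term vanishes on $\cR$, and is unchanged when a vector $\pi'^\top a$ is added to $\lambda$.

\emph{Step 2: The Riccati recursion.}
Let $\tilde f$ be the Bellman map in reversed time, and let $\alpha\in\inte\cX^*$. Then $b_{N+1}$ is the limit of $\tilde f^{N}(\tilde f(t\alpha))$ as $t\to\infty$. By the reversed form of \eqref{eq:fM}, there is thus a $c\in\cK$ with $b_{N+1}=b_N-\pi'^\top c$ on $\cR_{\pi'}$. Consequently $h(\lambda+b_{N+1})=h(\lambda+b_N)-c$ for $\lambda\in\cX^*$. Put
\[
H_0=h(b_N),\qquad H_1=h(b_{N+1})=H_0-c,\qquad \Delta=h(\lambda+b_N)-H_0\in\cK,
\]
\[
\Lambda(\lambda)=H_0^{-1}-(H_0+\Delta)^{-1},\qquad
\Lambda'(\lambda)=H_1^{-1}-(H_1+\Delta)^{-1}.
\]
By \eqref{eq:fM2}, on $\cR$ we have
\[
f^N(\lambda)=f^N(0)+\pi^\top\Lambda(\lambda),\qquad
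f^{N+1}(\lambda)=f^{N+1}(0)+\pi^\top g_{N+1}\Lambda'(\lambda).
\]
As $f^{N+1}=f^N\circ f$ and $\pi\cR=\cK$, it follows that
\[
\Lambda(f(\lambda))=\sigma+g_{N+1}\Lambda'(\lambda),\qquad \sigma=\Lambda(f(0))\in\cK.
\]
If $\lambda\in\inte\cX^*$, then $\Delta\in\inte\cK$, and two applications of \eqref{eq:hua} give
\[
\Lambda'^{-1}=Q(H_1)Q(H_0)^{-1}\left(\Lambda^{-1}+\gamma\right),\qquad
\gamma=Q(H_0)\left(H_1^{-1}-H_0^{-1}\right)\in\cK.
\]
Hence $\Lambda(f(\lambda))=\sigma+g(\Lambda(\lambda)^{-1}+\gamma)^{-1}$ with $g=g_{N+1}Q(H_1)^{-1}Q(H_0)$. By continuity this holds on all of $\cX^*$. Statement $(i)$ follows with $\Lambda_k=\Lambda(\lambda_{k-N})$.

\emph{Step 3: The nodes.}
Let $\cF_1,\dots,\cF_p$ be non-zero prime faces of $\cS$ that cover its extreme rays. By $(c)$, the restrictions of the vectors $f^N(\lambda)$ to $\cF_i$ form a chain. So the continuous concave functions $\lambda\mapsto f^N(\lambda)^\top x$, with $x\in\inte\cF_i$, all represent the same complete preorder on $\cX^*$.

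Debreu's theorem \cite{Debreu} states that if a complete preorder on a convex set has a continuous concave representation, then it has one of which all the others are concave functions. Let $\zeta_i$ be such a representation, with $\zeta_i(0)=0$. Then
\[
f^N(\lambda)=\theta_i(\zeta_i(\lambda))\quad\text{on }\cF_i,
\]
where $\theta_i$ is injective, increasing and concave on the interval $\zeta_i(\cX^*)\subseteq[0,\infty)$.

\emph{Step 4: The arcs.}
Fix $\lambda\in\cX^*$ and put $\mu=f^N(\lambda)$. Call $y$ a successor of $x$ if it minimizes $V_N(x,y)+\mu^\top y$.

All successors of $x\in\cS$ lie in $\cS$. To see this, replace $\lambda$ by $\lambda-\epsilon\pi'^\top\one$ with $\epsilon>0$ small. By \eqref{eq:fM2}, the $2N$-step value at $x$ does not change, while the $N$-step value strictly decreases at every $y$ with $\pi y\neq0$. Such a $y$ cannot have been a successor.

By \eqref{eq:splitrho}, the states in $\cF_i$ that have a successor in $\cF_j$ form a face of $\cF_i$. As $j$ varies, these faces cover the extreme rays of $\cF_i$. Indeed, decompose a successor of an extreme vector $x$ into vectors from $\cF_1,\dots,\cF_p$. Each of them is a successor of the corresponding part of $x$, and some part of $x$ is a positive multiple of $x$. Since $\cF_i$ is prime, there is a single index $j^*$ such that every $x\in\cF_i$ has a successor in $\cF_{j^*}$.

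Now define
\[
w_{ij}(t)=\sup\left\{\zeta_i(\mu'):\mu'\in\cX^*,\ \mu'\le\theta_j(t)\text{ on }\cF_j\right\}.
\]
This function is nonnegative, nondecreasing and concave. It is finite either everywhere or nowhere, because $\theta_j(0)\in\inte\cF_j^*$ and $\zeta_i(C\mu')\le C\zeta_i(\mu')$ for $C\ge1$. Let $\mathcal E$ be the set of pairs for which it is finite.

Taking $\mu'=\mu$ gives $\zeta_i(\mu)\le w_{ij}(\zeta_j(\lambda))$ for all $j$. If $\mu'\le\mu$ on $\cF_{j^*}$, then the successors in $\cF_{j^*}$ show that $f^N(\mu')\le f^N(\mu)$ on $\cF_i$, so $\zeta_i(\mu')\le\zeta_i(\mu)$. Thus equality holds for $j=j^*$. This proves $(ii)$ with $z_{k,i}=\zeta_i(\lambda_{k-N})$.
\end{proof}

To prove Theorem~\ref{thm:pairing} we need some convex analysis. Let $h$ be a map on an open convex subset of $\R^d$ such that $h(\cdot)^\top k$ is concave for every $k$ in a cone $\cK$. Examples are $h_\pi$ and $-F$. Then $h$ is locally Lipschitz and differentiable almost everywhere, and $Dh$ is continuous on the set where it exists.

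At a given point, the superdifferential of $h^\top k$ is additive in $k$. If it is a singleton for an interior $k$, then $h$ is differentiable there. If it is a non-degenerate segment for an interior $k$, we call the point a \emph{kink}. By additivity, the superdifferentials at a kink are
\begin{equation}\label{eq:kink}
[L^-k,L^+k],\qquad L^+-L^-=ve^\top,\qquad v\ne0,\quad e\in\cK^*\setminus\{0\},
\end{equation}
with $L^\pm$ linear. Call kinks and points of differentiability \emph{tame}. The remaining points have $(d-1)$-dimensional Hausdorff measure zero \cite{AK}. Hence almost every small translate of a given segment consists of tame points.

The maximizers $y$ in \eqref{eq:transforms} are the supergradients of $-F(\cdot)^\top x$. Where $F$ is differentiable, the unique maximizer is therefore $T_\beta x$, where $T_\beta=-DF(\beta)^\top$. This is the optimal closed loop, and \emph{it splits}. Indeed, if $T_\beta x=y_1+y_2$, then \eqref{eq:splitrho} gives $x=x_1+x_2$ with $y_i$ a maximizer for $x_i$. At a kink the two endpoint maps split for the same reason, since points of two parallel segments can only add up to an endpoint of the sum if they are the corresponding endpoints.

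\begin{lem}\label{lem:rankone}
Let $\cC$ be prime with $\dim\cC>1$, and let $S=I+ve^\top\neq I$ be a splitting map of $\cC$ into itself. Then $\det S\le0$ and $e\notin\cC^*$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:rankone}.
\end{proof}

Call faces $\cX_0\subseteq\cX$ and $\cY_0\subseteq\cY$ \emph{matched} if there are isomorphisms $\iota$ and $\iota'$ from them onto a prime symmetric cone $\cK$, with $\dim\cK>1$, such that $\rho(x,y)=\rho_\cK(\iota x,\iota'y)$ on $\cX_0\times\cY_0$.

\begin{lem}\label{lem:matched}
Let $\rho$ be a pairing of $\cX$ and $\cY$.
\begin{itemize}
\item[$(i)$] If $\cF$ is a prime face of $\cX$ and $\dim T_\beta\cF>1$, then $T_\beta\cF$ is matched with a face of $\cF$.
\item[$(ii)$] If $\cX_0$ and $\cY_0$ are matched, then $\iota$ and $\iota'$ extend to splitting surjections $\pi:\cX\to\cK$ and $\pi':\cY\to\cK$ such that $\rho(x,y)=\rho_\cK(\pi x,\pi'y)$ whenever $x\in\cX_0$ or $y\in\cY_0$.
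\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:matched}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairing}]
Suppose that a matched pair exists. Choose one, $(\cX_0,\cY_0)$, of largest dimension, and take $\cK,\pi,\pi'$ from Lemma~\ref{lem:matched}$(ii)$. Steps 1--4 split off this factor.

For any section $L$ of $\pi$, the faces $L\cK$ and $\cY_0$ are matched. So there is a splitting surjection $\pi'_L:\cY\to\cK$, equal to $\pi'$ on $\cY_0$, with $\rho(Lk,y)=\rho_\cK(k,\pi'_Ly)$ for all $k$ and $y$. Writing $h_L=h_{\pi'_L}$, we obtain
\begin{equation}\label{eq:L}
L^\top F(\beta)=h_L(\beta)^{-1},\qquad T_\beta L=Dh_L(\beta)^\top Q(h_L(\beta))^{-1},
\end{equation}
the latter wherever $F$ is differentiable. In particular $\pi'_LT_\beta L\in\Aut\cK$.

\emph{Step 1: If two sections $L,\tilde L$ map into the same prime face $\cF$, then $L^\top F=\tilde L^\top F$.}
Let $F$ be differentiable at $\beta$. Maximality and Lemma~\ref{lem:matched}$(i)$ give $\dim T_\beta\cF\le\dim\cK$. Hence the faces $T_\beta L\cK$ and $T_\beta\tilde L\cK$ both equal $T_\beta\cF$. By \eqref{eq:L}, this face is the set of minimizers in the definition of both $h_L(\beta)$ and $h_{\tilde L}(\beta)$. Taking limits, for every $\beta'\in\inte\cY^*$ and $k\in\cK$ there is a $y\in\cY$ with
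\begin{equation}\label{eq:both}
\pi'_Ly=k,\qquad \beta'^\top y=h_L(\beta')^\top k=h_{\tilde L}(\beta')^\top\pi'_{\tilde L}y.
\end{equation}
Fix $\beta$ as above. On $T_\beta\cF$ we have $\pi'_{\tilde L}=g\pi'_L$ for some $g\in\Aut\cK$. Take $\beta'=\epsilon\beta+\pi_L'^\top a$ with $\epsilon>0$ and $a\in\cK$. Then $\beta'$ and $\beta$ have the same minimizers on the fibres of $\pi'_L$, so the $y$ in \eqref{eq:both} lies in $T_\beta\cF$. Therefore $g^\top h_{\tilde L}(\beta')=h_L(\beta')\ge a$, and
\[
\epsilon\beta+\pi_L'^\top a\ \ge\ \pi_{\tilde L}'^\top h_{\tilde L}(\beta')\ \ge\ \pi_{\tilde L}'^\top g^{-\top}a.
\]
Let $\epsilon\to0$. Exchanging $L$ and $\tilde L$ gives the opposite inequality, so $\pi'_{\tilde L}=g\pi'_L$ on all of $\cY$. The two maps agree on $\cY_0$, so $g=I$, and the claim follows from \eqref{eq:L}.

\emph{Step 2: If two sections satisfy $\tilde L-L=ve^\top$ with $e\in\cK\setminus\{0\}$, then $v^\top F=0$.}
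The map
\[
\pi'_LT_\beta\tilde L=\pi'_LT_\beta L+(\pi'_LT_\beta v)e^\top
\]
splits, and its first term is an automorphism. By Lemma~\ref{lem:rankone}, $\pi'_LT_\beta v=0$. Likewise $\pi'_{\tilde L}T_\beta v=0$. The locally Lipschitz function $v^\top F$ has gradient $-T_\beta v$ almost everywhere. It is therefore constant on each half-line $\beta+t(\pi'_L+\pi'_{\tilde L})^\top\one$, $t\ge0$. Along this half-line $(v^\top F)e=h_{\tilde L}^{-1}-h_L^{-1}$ tends to zero, so the constant is zero.

\emph{Step 3: All the sections $L_\alpha$ of $\pi$ from Lemma~\ref{lem:split} give the same $L_\alpha^\top F$.}
Fix $\beta$. Cover the extreme rays of $\cX$ by finitely many prime faces. Each $L_\alpha\cK$ is prime and so lies in one of them. By Step~1, the function $\alpha\mapsto L_\alpha^\top F(\beta)$ takes finitely many values.

At a kink of $h_\pi$, the maps $L^\pm$ in \eqref{eq:kink} are sections, since their images are faces of the face of minimizers. So $v^\top F(\beta)=0$ by Step~2. It follows that $L_\alpha^\top F(\beta)$ extends continuously to all tame points of $h_\pi$. It is then constant on every segment of tame points. Such segments approximate any given segment, so it is constant.

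\emph{Step 4: Removing the factor.}
Let $L$ be one of the $L_\alpha$, and put $F_1(\beta)=F(\beta)-\pi^\top h_L(\beta)^{-1}$. By Step~3 this vector vanishes on every $L_\alpha\cK$, and it is nonnegative on $\cS_\pi$. By Lemma~\ref{lem:split} it belongs to $\cX^*$ and vanishes on $\cR_\pi$. Since $\cX_0\subseteq\cR_\pi$, comparison on $\cX_0$ gives $h_L=h_{\pi'}$. By symmetry, $G_1(\alpha)=G(\alpha)-\pi'^\top h_\pi(\alpha)^{-1}$ belongs to $\cY^*$ and vanishes on $\cR_{\pi'}$.

Thus $\rho(x,y)=\rho_\cK(\pi x,\pi'y)$ whenever $x\in\cR_\pi$ or $y\in\cR_{\pi'}$. In particular $\rho$ vanishes on $\cS_\pi\times\cR_{\pi'}$. By \eqref{eq:splitrho}, for $x\in\cS_\pi$ the maximum defining $F(\beta)^\top x$ is then attained in $\cS_{\pi'}$. Define
\[
\rho_1(x,y)=\max\left\{\rho(x',y'):x'\in\cS_\pi,\ y'\in\cS_{\pi'},\ x'\le x,\ y'\le y\right\}.
\]
Using $\cX=\cR_\pi+\cS_\pi$, we find
\[
\max_y\left[\rho_1(x,y)-\beta^\top y\right]=\max\left\{F_1(\beta)^\top x':x'\in\cS_\pi,\ x'\le x\right\}=F_1(\beta)^\top x,
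\]
and similarly on the other side. So $\rho_1$ is a pairing with transforms $F_1$ and $G_1$.

Repeat the construction with $\rho_1$. The face $\{x:\rho(x,\cdot)=0\}$ grows strictly each time, so we end at a pairing $\rho_\circ$ with no matched pair. Let $\psi$ and $\psi'$ be its transforms, and let $\pi_1,\pi_2,\dots$ and $\pi'_1,\pi'_2,\dots$ be the maps found on the way.

For $j<l$, the term $\pi_l^\top h_{\pi'_l}^{-1}$ lies between $0$ and $F_j$, so $\pi_l$ vanishes on $\cR_{\pi_j}$. Hence at most one $\pi_l$ is non-zero on any extreme ray, and the same holds for the $\pi'_l$. From now on let $\pi=(\pi_l)_l$ and $\pi'=(\pi'_l)_l$. Decomposing vectors into extreme vectors shows that these are splitting surjections onto the product cone, with $h_\pi=(h_{\pi_l})_l$ and $h_{\pi'}=(h_{\pi'_l})_l$. This proves the formulas for $F$ and $G$, and $(a)$. Since $\psi'$ vanishes on $\cR_{\pi'}$, so does $\rho_\circ(x,\cdot)$ for every $x$. As above, the maximum defining $\psi$ is then attained in $\cS_{\pi'}$, which gives $(b)$.

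\emph{Step 5: The remainder is scalar on prime faces.}
Let $\cF$ be a non-zero prime face, let $\bar x\in\inte\cF$, and put $\tau(\beta)=\psi(\beta)^\top\bar x$. By Lemma~\ref{lem:matched}$(i)$, the closed loops of $\rho_\circ$ have rank at most one on $\cF$. So almost everywhere
\begin{equation}\label{eq:rank1}
D(\psi|_\cF)=e(\beta)\nabla\tau^\top\qquad\text{with }e(\beta)\in\cF^*.
\end{equation}
Where $\tau=0$ we have $\psi|_\cF=0$. Write $\beta=t\omega$, with $\omega$ in a convex cross-section $\Sigma$ of $\inte\cY^*$. The function $t\mapsto\tau(t\omega)$ is convex. It tends to $0$ as $t\to\infty$, and by monotonicity it tends to $\sup\tau$ as $t\to0$. Where it is positive, its slope is therefore negative and locally bounded away from zero. Hence $\beta\mapsto(\omega,\tau)$ is a locally bi-Lipschitz homeomorphism of $\{\tau>0\}$ onto $\Sigma\times(0,\sup\tau)$. In these coordinates, \eqref{eq:rank1} says that $\psi|_\cF$ is independent of $\omega$ and increasing in $\tau$. This proves $(c)$.
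\end{proof}

\section{Examples}

\subsection{Linear Quadratic Regulators}

As in \cite[Section~3.1]{PR}, let $\cP$ be a cone of positive semi-definite matrices $Z$. The state is the upper left block of $Z$, and the next state is $[\bar A\ \ \bar B]Z[\bar A\ \ \bar B]^\top$. Assumption (A1) follows from the Schur complement.

Suppose that $(\bar A,\bar B)$ is controllable. Then $[\bar A\ \ \bar B]$ has full row rank, so a congruence turns (A2) into (A1). Sums of rank one trajectories to and from the origin give (A3). With state weight $S$, input weight $R$ and no cross term, the Bellman map is
\[
\Lambda\mapsto S+\bar A^\top\left(\Lambda^{-1}+\bar BR^{-1}\bar B^\top\right)^{-1}\bar A.
\]
When $\bar A$ is invertible this already has the form \eqref{eq:riccati}. Theorem~\ref{thm:main} also covers singular $\bar A$.

Every symmetric cone $\cK$ carries such a problem. Take
\[
\cP=\{(x,y,t):x,y\in\cK,\ t\le\rho_\cK(x,y)\},
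\]
with input $(y,t)$, next state $y$ and stage cost $2\cdot\one^\top(x+y)-t$. Then (A1)--(A3) hold, and $f(\Lambda)=2\cdot\one-(\Lambda+2\cdot\one)^{-1}$.

The state cone itself need not be symmetric. Let $\cP$ consist of the triples $(Z_1,Z_2,Z_3)$ of positive semi-definite $2q\times2q$ matrices in which the lower right $q\times q$ block of each matrix is the upper left block of the next. Let the state be $(Z_1,Z_2)$ and the next state $(Z_2,Z_3)$. Schur complements give (A1) and (A2), and (A3) holds with $N_0=3$. For $q=1$ the state cone is Vinberg's five-dimensional cone, which is not symmetric. After two steps, the terminal cost affects the value only through the last diagonal block of $Z_2$. More simply, $\cP=\cX\times\cX$ with $x(t+1)=u(t)$ satisfies (A1)--(A3) for every proper cone $\cX$.

\subsection{Shortest Paths with Gains}

Let $\cP$ be the orthant of flows on the arcs of a finite directed graph. Each arc has a positive cost $c$ and a positive gain $\kappa$. The state lists the flow leaving each node, and the next state lists the flow arriving at each node after multiplication by the gains. Give each node $i$ an entry arc from the outside and an exit arc of cost $c_i$.

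Both state maps send coordinate rays to coordinate rays or to zero, so they split. Thus (A1) and (A2) hold, and (A3) holds with $N_0=1$. The Bellman map is
\[
f(\lambda)_i=\min\Big\{c_i,\ \min_{\text{arcs }i\to j}(c+\kappa\lambda_j)\Big\}.
\]

Assumption (A2) forces the dynamics to map extreme rays of $\cP$ to extreme rays of $\cX$ or to zero. It therefore excludes dynamics that spread a pure state over several. General Markov decision processes, regulators with multiplicative noise, and the general polyhedral example of \cite[Section~3.2]{PR} are outside the scope of Theorem~\ref{thm:main}.

\subsection{Problems on Other Cones}

Suppose that $\cX$ is prime, as is every strictly convex cone of dimension at least three. Then one of the faces in Theorem~\ref{thm:main} is all of $\cX$. So under (A1)--(A3), value iteration is eventually either a single Riccati recursion or a single scalar recursion. If also $\dim\cX>1$ and $f^N(\cX^*)$ has interior points, then $\pi$ is injective and $\cX$ is symmetric.

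This shows that (A2) and (A3) are both needed. Let $\cX$ be the cone over the unit disc of the $\ell_4$ norm, which is prime and not symmetric. The system $x(t+1)=x(t)/2$ satisfies (A1) and (A2), and $f^N(\cX^*)$ has interior points for every $N$. So the conclusion fails without (A3).

Next choose bases $x_i\in\cX$ and $e_i\in\cX^*$, and a vector $e\in\inte\cX^*$. Take inputs $w\in\cX$ and $0\le v_i\le e_i^\top x$. Let the next state be $w+\epsilon\sum_iv_ix_i$ and the stage cost $e^\top(x+w)+\sum_i(e_i^\top x-v_i)$. Then (A1) and (A3) hold, and
\[
f(\lambda)=e+\sum_i\min\{1,\epsilon\lambda^\top x_i\}\,e_i.
\]
For small $\epsilon>0$, this map is affine and invertible on a neighbourhood of its range. Again $f^N(\cX^*)$ has interior points for every $N$, so the conclusion fails without (A2).

\section{Conclusions}

For exactly controllable problems with strictly positive stage cost, the condition of Pates and Rantzer can hold in both directions of time only if value iteration eventually reduces to a Riccati recursion and a generalized shortest path recursion. Within this class, new cones give new ways to represent these two recursions, but no third one. The proof does not bound the length $N$ of the transient, and we have not treated systems that are only stabilizable.

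\appendix

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

\begin{proof}
We use the following consequence of compactness twice. If a functional $c$ is positive on $\cS_\pi\setminus\{0\}$, then $c+\pi^\top a\in\inte\cC^*$ for some $a$.

If $\pi$ splits, the minimum is additive and homogeneous in $k$, and hence linear. Conversely, suppose that it is always linear, and write $\cC_k$ for the fibre over $k$. The set $\cC_k+\cC_{k'}$ is convex, and it is closed because $\cC$ is pointed. If some $y\in\cC_{k+k'}$ lies outside it, there is a functional $c$ with
\[
c^\top y<\inf_{\cC_k}c+\inf_{\cC_{k'}}c.
\]
Then $c\ge0$ on $\cS_\pi$. Adding a small element of $\inte\cC^*$ keeps the strict inequality, and adding $\pi^\top a$ changes both sides equally. So we may take $c\in\inte\cC^*$, which contradicts linearity. Hence $\pi$ splits.

The minimizers are the supergradients of $h_\pi(\cdot)^\top k$, which gives the formula $L_\beta k$. As $k$ varies they form the zero set of $\beta-\pi^\top h_\pi(\beta)\in\cC^*$, which is a face. So $L_\beta$ is a section.

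Let $c$ be nonnegative on $\cS_\pi$ and on all the $L_\beta\cK$. We can choose an arbitrarily small $c_0\in\inte\cC^*$ and a vector $a$ such that $\beta=c+c_0+\pi^\top a$ is a point of differentiability of $h_\pi$. Then $h_\pi(\beta)=L_\beta^\top\beta\ge a$, so $c+c_0\ge\beta-\pi^\top h_\pi(\beta)\ge0$. Thus $c\in\cC^*$, and the claim about the convex hull follows by separation.

Finally, if a face $\cF$ contains all the $L_\beta\cK$, then the closed cone $\cF+\cS_\pi$ equals $\cC$. So $\cF$ contains every extreme ray outside $\cS_\pi$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rankone}}\label{app:rankone}

\begin{proof}
There is no rank one projection $\Pi$ such that both $\Pi$ and $I-\Pi$ map $\cC$ into itself. Otherwise the proper faces $\Pi\cC$ and $(I-\Pi)\cC$ would cover the extreme rays.

Let $\delta=\det S=1+e^\top v$, and suppose that $\delta>0$. Then $S\cC$ is a face of full dimension, so $S^j\in\Aut\cC$ for all integers $j$. If $\delta=1$, then $S^j=I+jve^\top$, so both $\pm ve^\top$ map $\cC$ into itself. This contradicts pointedness. If $\delta\ne1$, then $S^j=(I-\Pi)+\delta^j\Pi$ with $\Pi=ve^\top/(e^\top v)$. Letting $j\to\pm\infty$ shows that $\Pi$ is a projection of the excluded kind. Hence $\delta\le0$.

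Now suppose that $e\in\cC^*$. Since $S^\top e=\delta e$ lies in $\cC^*$, we have $\delta=0$. So $e^\top v=-1$, $v\notin\cC$, and $S$ is a projection along $v$. Also $-v\notin\cC$, since otherwise $\Pi=I-S$ would be of the excluded kind.

The fibre of $S$ over $w\in S\cC$ is therefore a segment $\{w-tv:0\le t\le m(w)\}$, on which $t=e^\top x$. Since $S$ splits, $m$ is additive and hence linear. Define $e'\in\cC^*$ by $e'^\top x=m(Sx)-e^\top x$. It is non-zero because $e'^\top v=1$. If $x\in\cC$ has $e^\top x>0$ and $e'^\top x>0$, then $x\pm\epsilon v\in\cC$ for small $\epsilon$, so $x$ is not extreme. The proper faces exposed by $e$ and $e'$ thus cover the extreme rays, which is a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:matched}}\label{app:matched}

We first need a version for cones of Liouville's theorem on conformal maps. Its infinitesimal part belongs to the classical theory of tube domains \cite{KMO}, and a version for Jordan algebras is in \cite{Bertram}. Since our maps are only Lipschitz, we include a proof. The regularity step is the usual difference quotient argument.

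\begin{lem}\label{lem:liouville}
Let $\cC$ be prime with $d=\dim\cC>1$. There is an $\epsilon>0$ with the following property. If $h$ is Lipschitz on an open ball in $\R^d$, and $J=Dh$ satisfies $J\in\Aut\cC^*$ and $|J-I|<\epsilon$ almost everywhere, then $J^{-1}$ agrees almost everywhere with a polynomial.
\end{lem}

\begin{proof}
Let $\g$ be the Lie algebra of $\Aut\cC^*$. It contains no matrix of rank one, since the transposed exponential of such a matrix would contradict Lemma~\ref{lem:rankone}.

\emph{Step 1: A smooth vector field $\xi$ on a ball with $D\xi\in\g$ has degree at most two.}
For $p\in\inte\cC^*$ let
\[
\Phi(p)=\log\int_\cC e^{-p^\top x}\,dx,\qquad H(p)=\nabla^2\Phi(p)\succ0.
\]
A change of variables gives $\nabla\Phi(p)^\top Xp=-\tr X$ for $X\in\g$, and $p^\top H(p)p=d$. The latter implies $H(p)^{-1}\succeq pp^\top/d$. A multiple of $\Phi$ is a self-concordant barrier \cite{Guler}, so there is a $\kappa>0$ such that $p\pm a\in\cC^*$ whenever $a^\top H(p)a\le\kappa$.

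Let $e$ be an extreme vector of $\cC^*$. The set $\{a:e\pm a\in\cC^*\}$ is the segment from $-e$ to $e$. So along some sequence $p\to e$ we have $H(p)^{-1}\to c_e\,ee^\top$, with $c_e\ge1/d$.

Let $q$ be a symmetric bilinear map with $q(a,\cdot)\in\g$ for all $a$, and define $\ell$ by $\ell^\top a=\tr q(a,\cdot)$. Differentiate $\nabla\Phi(p)^\top q(a,p)=-\ell^\top a$ with respect to $p$, and then set $a=p$. This gives $H(p)q(p,p)=\ell$, so
\begin{equation}\label{eq:q}
q(p,p)=H(p)^{-1}\ell,\qquad q(e,e)=c_e(\ell^\top e)e.
\end{equation}
Let $\Theta$ be the third derivative of $\xi$ at a point. It is symmetric, and $\Theta(a,b,\cdot)\in\g$. Apply \eqref{eq:q} to $q=\Theta(a,\cdot,\cdot)$, with trace vector $\ell_a$. It shows that $\Theta(\cdot,e,e)\in\g$ has range in $\R e$, so this matrix is zero. Hence $\ell_a^\top e=0$ for every extreme $e$. Thus $\ell_a=0$, and $\Theta=0$ by \eqref{eq:q}.

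\emph{Step 2: $J$ belongs to $W^{1,2}_{\mathrm{loc}}$.}
Let $\Pi$ be the orthogonal projection onto $\g^\perp$. As $\g$ contains no matrix of rank one, $|\Pi(v\omega^\top)|\ge c|v||\omega|$ for some $c>0$. By Plancherel's theorem, $\|\Pi Dw\|_2\ge c\|Dw\|_2$ for all compactly supported Lipschitz fields $w$.

The group $\Aut\cC^*$ is a submanifold with tangent space $\g$ at $I$. For small $\epsilon$, any two of its elements within $\epsilon$ of $I$ therefore satisfy $|\Pi(J_1-J_2)|\le\frac c2|J_1-J_2|$. Let $w=(h(\cdot+ta)-h)/t$, which is bounded uniformly in $t$, and let $\chi$ be a smooth cutoff function. Applying the first inequality to $\chi w$ gives
\[
c\|\chi Dw\|_2\le\tfrac c2\|\chi Dw\|_2+C,
\]
with $C$ independent of $t$. So the difference quotients of $J$ are locally bounded in $L^2$.

\emph{Step 3.}
Almost everywhere, $q(a,b)=J^{-1}(\partial_aJ)b$ is symmetric, because $J=Dh$. It satisfies $q(a,\cdot)\in\g$, because $J$ takes values in the group. For fixed $b$, the field $\xi=J^{-1}b$ has
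\[
\partial_a\xi=-q(a,\xi)=-q(\xi,a).
\]
So $D\xi\in\g$ almost everywhere. This linear condition passes to the mollifications of $\xi$. By Step~1 they have degree at most two, and hence so does $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matched}]
$(i)$ The face $T_\beta\cF$ is prime. Choose a section $L$ of the splitting surjection $T_\beta:\cF\to T_\beta\cF$, and restrict $\rho$ to the product of the image of $L$ with $T_\beta\cF$. The maximizers at $\beta$ remain unique. We may thus assume that $\cX=\cY=\cC$ is prime, that $\dim\cC>1$, and that $J=-DF$ exists and is invertible at some point.

Since closed loops split, $J\in\Aut\cC^*$ wherever $J$ exists and is invertible. Near such a point $J$ has small oscillation. After a linear normalization, Lemma~\ref{lem:liouville} shows that $F$ is analytic there and that $J^{-1}$ is a polynomial. So these points form an open set. Let $U$ be a component of it, on which $J^{-1}$ equals a polynomial $W$.

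Let $\beta'\in\inte\cC^*$ lie in the closure of $U$. Since $J$ is locally bounded, $W(\beta')$ is invertible. The map $T_*=W(\beta')^{-\top}$ belongs to $\Aut\cC$, and $T_*x$ is a maximizer at $\beta'$ for every $x$. If $\beta'$ were a kink, one of the two endpoint maps would equal $T_*+ve^\top$, with $v\neq0$ and $e\in\cC^*\setminus\{0\}$. That map splits, which contradicts Lemma~\ref{lem:rankone}. So every tame point in the closure of $U$ is a point of differentiability, and belongs to $U$.

A segment of tame points that starts in $U$ therefore stays in $U$. It follows that $U$ is dense, and then that it contains all points of differentiability. Thus $W$ is invertible and $DF=-W^{-1}$ throughout $\inte\cC^*$.

Now let $\beta$ be arbitrary and put $\alpha=F(\beta)$. The nonnegative function $\alpha^\top x+\beta^\top y-\rho(x,y)$ vanishes exactly on the graph of the automorphism $T_\beta$. Taking $y=0$ shows that $\alpha\in\inte\cC^*$. It also follows that $G(\alpha)=\beta$, and that $G$ has an invertible derivative at $\alpha$. The argument above then applies to $G$. Hence $F$ and $G$ are mutually inverse order reversing bijections of $\inte\cC^*$.

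Walsh proved that on a cone without one-dimensional factors such a bijection is homogeneous of degree $-1$ \cite{W20}, and that the cone is then symmetric \cite[Theorem~1.1]{W18}. The cone $\cC^*$ has no such factor, because $\cC$ is prime. The composition of $F$ with inversion is a homogeneous order automorphism, and is therefore linear by a theorem of Rothaus and of Noll and Sch\"affer \cite[Theorem~2.3]{W18}. So $F(\beta)=g\beta^{-1}$ for an automorphism $g$, and $\rho(x,y)=\rho_\cC(g^\top x,y)$.

$(ii)$ By symmetry it is enough to construct $\pi'$. Identify $\cX_0$ with $\cK$ through $\iota$, and let $G:\inte\cK\to\cY^*$ be the transform of the restriction of $\rho$ to $\cK\times\cY$.

Among the points of differentiability of $G$, choose $\alpha_0$ so that the face $\mathcal N=\{y\in\cY:G(\alpha_0)^\top y=0\}$ has least dimension. For any $\alpha$ there is a point of differentiability below both $\alpha$ and $\alpha_0$. Since $G$ is decreasing, minimality shows that $G(\alpha)$ vanishes on $\mathcal N$ for every $\alpha$.

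The closed loop $T=-DG(\alpha_0)^\top$ splits. It maps $\cY_0$ onto $\cK$, and $\cS_T\subseteq\mathcal N$. By $(i)$ with the sides exchanged, the image of every section of $T$ is matched with $\cK$. Thus $G(\alpha)^\top y$ is a linear function of $\alpha^{-1}$ when $y$ lies in such an image, and also when $y\in\cS_T$. By Lemma~\ref{lem:split} these vectors span the same space as $\cY$. So $G(\alpha)=\pi'^\top\alpha^{-1}$ for a linear map $\pi'$ that extends $\iota'$.

Differentiation gives $\pi'=Q(\alpha_0)T$, so $\pi'$ is a splitting surjection. Fenchel duality gives $\rho(x,y)=\rho_\cK(x,\pi'y)$ for all $x\in\cK$ and $y\in\cY$.
\end{proof}

\end{document}
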